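# The Computational Price of Double Protection for Quantiles with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile of a response that is missing at random can be estimated from a logistic model for the propensity score, or from a linear regression model with independent errors of unknown distribution. A doubly protected estimator must work under either one. We show that this requirement alone can make accurate estimation computationally infeasible.

We consider $d=\lceil n^\kappa\rceil$ standard normal covariates, $0<\kappa<1$, and an error distribution function of Hölder smoothness $\alpha\ge1$, under boundedness and nondegeneracy conditions. Each model separately admits a root-$n$ consistent estimator that runs in polynomial time. On their union, the following rates hold up to arbitrarily small powers of $n$. With unlimited computation, $n^{-1/2}+(d/n)^{(\alpha+1)/2}$ is attainable, and it is optimal if $\alpha\ge2$. In polynomial time the optimal rate is $n^{-1/2}+(d/n)^{\alpha/2}$, under a standard hardness assumption from lattice cryptography. Under that assumption, if $1-1/\alpha<\kappa<1-1/(\alpha+1)$, one can have any two of double protection, root-$n$ accuracy and polynomial time, but not all three.

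## 1 Introduction

Let $Y$ be a response that is recorded only when an indicator $A$ equals one, and let $X$ be a vector of covariates that is always recorded. Suppose that $Y$ is missing at random (MAR), so that $A$ and $Y$ are independent given $X$. There are three classical ways to estimate features of the distribution $F_0$ of $Y$. Inverse probability weighting uses a model for the propensity score $\pi(X)=P(A=1\mid X)$. Outcome regression uses a model for $Y$ given $X$. Doubly protected methods [15, 17] use both models and need only one of them to be correct.

For quantiles, Zhang et al. [24] obtained double protection with a normal linear regression model, and Díaz [4] used targeted maximum likelihood. Sued and Yohai [19] left the error distribution unspecified and convolved fitted values with residuals. Molina, Sued, Valdora and Yohai [13] combined that convolution with a logistic propensity score and a robust regression fit. They proved consistency in fixed dimension when either model holds. This leaves open how accurate a doubly protected estimator can be once the error distribution is left free.

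Recent work suggests that the second protection costs little. If the correct nuisance function is estimated with error $\delta$ and the other model is wrong, the usual bound on the bias is of order $\delta$. For means and related functionals it can be reduced to order $\delta^2$. This has been done for sparse generalized linear models [18, 20], under auxiliary smoothness conditions [1], and for general learners [6, 7]. The general methods balance an entire class of possible regression errors, as in [9], and so involve an optimization over that class. The lower bounds in [10, 14] concern the information available to the statistician, not running time. Computational limits with missing data are studied in [22] for a different problem, with data that are not missing at random.

In this work we show that, for the pair of models used in [13], the second protection has a computational price, and we determine the optimal polynomial-time exponent. We work with normal covariates of growing dimension, and we assume that the continuous learning with errors problem of Bruna et al. [3] is hard. Neither model is hard to fit, and the quantile is easy to estimate in each. The difficulty arises only in their union. We know of no earlier computational lower bound that is caused by double protection itself.

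Several tools are borrowed.

- The bias correction is that of Koltchinskii and Li [12].
- The exhaustive test is a form of the balancing idea in [6, 7, 9].
- Perturbing both nuisance functions in a common hidden pattern goes back to [14].
- Rejection sampling from lattice problems appears in [3, 5, 21].
- Gaussian conditioning is used to handle partial knowledge of a secret in [2, 11].

The new step is a construction that turns a hidden periodicity into a law that satisfies the regression model, and turns its absence into a law that satisfies the propensity model.

Section 2 describes the models and the estimators, and Section 3 states the results. Section 4 presents the example behind the lower bounds. All proofs are in the Appendix.

## 2 Estimating the quantiles of the distribution of $Y$

### 2.1 The two models

We observe $n$ independent copies of $(X,A,AY)$ under MAR. The target is $q=\inf\{y:F_0(y)\ge p\}$ for a fixed $p\in(0,1)$. Fix $\kappa\in(0,1)$, $\alpha\ge1$ and a constant $B$ that is sufficiently large in terms of $p$ and $\alpha$. Throughout, we assume the following.

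- **A1:** $X\sim N(0,I_d)$, with $d=\lceil n^\kappa\rceil$.
- **A2:** $|q|\le B$, and $|F_0(y)-p|\ge|y-q|/B$ whenever $|y-q|\le1$.

Write $\tilde x=(1,x)$. The *propensity model* $\mathcal M_{PS}$ consists of the laws satisfying A1, A2 and
$$\pi(x)=\{1+\exp(-\gamma\cdot\tilde x)\}^{-1}\quad\text{for some }|\gamma|\le B.$$
The law of $Y$ given $X$ is otherwise unrestricted.

The *regression model* $\mathcal M_{OR}$ consists of the laws satisfying A1, A2 and
$$Y=\beta\cdot X+u,\qquad u\text{ independent of }(X,A),$$
where $1/B\le|\beta|\le B$, $Eu^2\le B$ and $\pi\ge1/B$. The distribution function $G$ of $u$ is $\alpha$-Hölder. That is, with $\ell=\lceil\alpha\rceil-1$, its derivatives up to order $\ell$ are bounded by $B$, and
$$|G^{(\ell)}(t)-G^{(\ell)}(t')|\le B|t-t'|^{\alpha-\ell}.$$
For $\alpha=1$ this says that the errors have a bounded density. The propensity score is otherwise unrestricted.

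Double protection refers to the union $\mathcal M=\mathcal M_{PS}\cup\mathcal M_{OR}$.

### 2.2 Inverse probability weights

Choose $0<\eta\le(1-\kappa)/4$ and an integer $K\ge\max(\alpha,2/\eta)$, and put
$$\delta=\sqrt{d/n},\qquad h=\delta n^\eta .$$
Split the sample into $2K+4$ blocks of equal size, discarding any remainder. We use $K+1$ blocks for the propensity score and $K+1$ for the slope. The last two are the *residual block* and the *evaluation block*.

For a smooth function $f$ and estimates $\xi=(\xi_0,\dots,\xi_K)$ of its argument, let
$$\mathcal T_\xi f=\sum_{l=0}^K\frac1{l!}D^lf(\xi_0)[\xi_1-\xi_0,\dots,\xi_l-\xi_0].\tag{1}$$
This is the corrected plug-in value of [12].

Let $\Lambda(\gamma)=E\log(1+e^{\gamma\cdot\tilde X})$, a known strictly convex function. Let $\gamma(\cdot)$ be the inverse of $\nabla\Lambda$ on $\mathcal U=\nabla\Lambda(\{|\gamma|<2B\})$, and set
$$w(x;\mu)=1+\exp\{-\gamma(\mu)\cdot\tilde x\}.$$
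Let $\hat\mu_0,\dots,\hat\mu_K$ be the means of $A\tilde X$ in the propensity blocks. We estimate $1/\pi(x)$ by
$$\hat w(x)=\mathcal T_{\hat\mu}\,w(x;\cdot).$$
If $\hat\mu_0\notin\mathcal U$ or $\max_l|\hat\mu_l-\hat\mu_0|>1$, we use the default $\hat w=0$.

### 2.3 Regression estimators of $F_0$

Let $\hat\beta_0,\dots,\hat\beta_K$ be the least squares slopes, fitted with an intercept to the respondents in the slope blocks. For $b\in\mathbb R^d$, let $\hat G_b$ be the empirical distribution function of $Y-b\cdot X$ among the respondents in the residual block. Set $\hat G_b=0$ if there are none.

Let $\psi$ be a polynomial times the normal density, with integral one and vanishing moments of orders $1,\dots,K$. Write $\psi_h=h^{-1}\psi(\cdot/h)$. We estimate $r_y(x)=P(Y\le y\mid X=x)$ by
$$\hat r_y(x)=\mathcal T_{\hat\beta}\big\{b\mapsto(\hat G_b*\psi_h)(y-b\cdot x)\big\}.$$
If a slope is undefined or $\max_l|\hat\beta_l-\hat\beta_0|>h$, we use the default $\hat r_y=0$.

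With $\mathbb P_n$ denoting the mean over the evaluation block, the regression estimator is
$$\hat F_{REG}(y)=\mathbb P_n\,\hat r_y(X).$$

### 2.4 Doubly protected estimators of $F_0$

Our first doubly protected estimator is a smoothed and bias-corrected version of the semiparametric estimator in [13]:
$$\hat F_{DP}(y)=\mathbb P_n\big[A\hat w(X)1_{\{Y\le y\}}-\{A\hat w(X)-1\}\hat r_y(X)\big].\tag{2}$$
Let $\mathcal Y=n^{-1/2}\mathbb Z\cap[-B-1,B+1]$. Let $T(F)$ be the least $y\in\mathcal Y$ with $F(y)\ge p$, or $\max\mathcal Y$ if there is none. Define $\hat q_{REG}=T(\hat F_{REG})$ and $\hat q_{DP}=T(\hat F_{DP})$.

The second estimator checks whether the weights balance the part of the error distribution that smoothing removes. Let $R_b$ be $\hat G_b-\hat G_b*\psi_h$, truncated to $[-t_n,t_n]$, where $t_n=(h^\alpha+n^{-1/2})\log n$. Let
$$\mathcal B=(nd)^{-1/2}\mathbb Z^d\cap\{|b|\le2B\},\qquad S=\max_{b\in\mathcal B,\ y\in\mathcal Y}\big|\mathbb P_n[\{A\hat w(X)-1\}R_b(y-b\cdot X)]\big|.$$
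With $s_n=t_n\delta\log n$, define
$$\hat q_*=\begin{cases}\hat q_{DP}&\text{if }S\le s_n,\\ \hat q_{REG}&\text{otherwise.}\end{cases}$$

### 2.5 Computation

Polynomial time means time polynomial in $n$, with randomization allowed. As usual for continuous problems, real numbers are handled to polynomially many bits, and we suppress the negligible rounding errors. Fixed constants such as $\kappa$ are taken to be efficiently computable.

The estimators $\hat q_{REG}$ and $\hat q_{DP}$ run in polynomial time. They need least squares fits, one strongly convex minimization, one-dimensional integrals and derivatives of fixed order. The search that defines $\hat q_*$ takes time $\exp\{O(d\log n)\}$.

## 3 Rates of convergence

All statements in probability are uniform over the indicated model.

**Theorem 1.** *On $\mathcal M_{PS}$, $\hat q_{DP}-q=O_P(n^{-1/2})$. On $\mathcal M_{OR}$,*
$$\hat q_{REG}-q=O_P(n^{-1/2}),\qquad \hat q_{DP}-q=O_P(n^{-1/2}+h^\alpha).$$

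Thus each model separately admits a polynomial-time root-$n$ estimator, for every $\kappa<1$.

Let $e_{\rm all}$ be the supremum of the numbers $e$ for which some estimator has error $O_P(n^{-e})$ on the union $\mathcal M$. Define $e_{\rm poly}$ in the same way, allowing only polynomial-time estimators.

**Theorem 2.** *On $\mathcal M$, $\hat q_*-q=O_P(n^{-1/2}+h^{\alpha+1})$. Consequently,*
$$e_{\rm all}\ge\min\Big\{\frac12,\ \frac{(1-\kappa)(\alpha+1)}2\Big\}.$$
*Equality holds if $\alpha\ge2$.*

To state the main result we need a hardness assumption. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. In the continuous learning with errors problem (CLWE), one receives pairs $(z_i,\theta_i)\in\mathbb R^k\times\mathbb T$, with independent $z_i\sim N(0,I_k)$. Under the *null* hypothesis the $\theta_i$ are independent, uniform and independent of the $z_i$. Under the *planted* hypothesis,
$$\theta_i=s\cdot z_i+\zeta_i\pmod{2\pi},$$
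where $s$ is uniform on the sphere of radius $6\sqrt k$ and the $\zeta_i$ are independent standard normal variables.

- **A3:** No algorithm with running time polynomial in $k$ has acceptance probabilities under these two hypotheses that differ by at least $1/2$ for all large $k$.

In the normalization of [3], this problem has frequency $6\sqrt{k/(2\pi)}$ and noise level $(2\pi)^{-1/2}$. That paper treats every frequency at least $2\sqrt k$ and noise level in $(0,1)$ whose ratio is polynomially bounded. It proves that an efficient algorithm for CLWE gives an efficient quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Hence A3 follows from the standard hardness assumption of lattice cryptography. See [8] for related classical reductions.

**Theorem 3.** *Under A3,*
$$e_{\rm poly}=\min\Big\{\frac12,\ \frac{(1-\kappa)\alpha}2\Big\}.$$
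*In particular, suppose that*
$$1-\frac1\alpha<\kappa<1-\frac1{\alpha+1}.\tag{3}$$
*Then root-$n$ estimation is possible in polynomial time on $\mathcal M_{PS}$ and on $\mathcal M_{OR}$. It is also possible on their union, but not in polynomial time.*

For $\alpha\ge2$, the restriction to polynomial time therefore has the same effect on the exponent as removing one derivative from the error distribution. For bounded error densities and $\kappa$ just below $1/2$, the rate deteriorates from $n^{-1/2}$ to nearly $n^{-1/4}$.

**Remark 1.** The lower bound covers every polynomial-time procedure, whatever it uses for fitting, calibration or model selection. It holds even if the propensity model contains only the score $\pi\equiv1/2$. It also holds for all larger models, including those with an unknown covariate law or with outliers. The upper bounds do use A1 and uncontaminated data.

**Remark 2.** The interval (3) is nonempty for every $\alpha$, so no fixed number of derivatives removes the phenomenon. Normal errors, as in [24], do remove it when their mean is bounded and their variance is bounded away from zero and infinity. In that case Theorem 1 applies with arbitrarily large $\alpha$, and $\hat q_{DP}$ is root-$n$ consistent on the union for every $\kappa<1$. The price is thus paid for leaving the error distribution unspecified.

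**Remark 3.** We do not determine $e_{\rm all}$ when $1\le\alpha<2$ and $\kappa>\alpha/(\alpha+1)$. The strict inequality $e_{\rm poly}<e_{\rm all}$ holds under A3 for every $\alpha\ge1$ and every $\kappa>1-1/\alpha$.

## 4 Example: two explanations of the same data

Let $\phi$ be the standard normal density. Fix a slope $\beta$, a large frequency $\omega$, small amplitudes $a,a'$ and a point $y_0$ near the quantile.

Under the first law, $P_\beta$, we have $Y=\beta\cdot X+u$ with $u$ independent of $(X,A)$, and
$$G'(u)\propto\phi(u)(1+a\cos\omega u),\qquad \pi(x)=\tfrac12\{1+a'\sin\omega(\beta\cdot x-y_0)\}.\tag{4}$$
The regression model is correct. Convolution with the normal variable $\beta\cdot X$ erases the oscillation, so $Y$ is almost exactly normal. Among respondents, however, the two oscillations in (4) interact and leave a ripple in the density of $Y$.

Under the second law, $P'_\beta$, we have $\pi\equiv1/2$, and the density of $Y$ given $X=x$ is proportional to
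$$\phi(y-\beta\cdot x)\{1+\tfrac12aa'\sin\omega(y-y_0)\}.\tag{5}$$
The propensity model is correct. The respondents show the same ripple, but now it belongs to the population. It moves the quantile by an amount of order $aa'/\omega$.

A statistician who trusts the regression model removes the ripple, and one who trusts the propensity model keeps it. A doubly protected estimator has to find out which is right, and the evidence lies in the phases $\omega\beta\cdot X_i$ modulo $2\pi$. Least squares locates $\beta$ only within distance $\delta$, which does not reveal these phases when $\omega$ is much larger than $1/\delta$. We show that detecting them would solve CLWE. Smoothness permits $a\asymp\omega^{1-\alpha}$, so with $a'$ constant the resulting error is nearly $\delta^\alpha$.

## 5 Appendix

Constants $c,C>0$ do not depend on $n$ or on the law in the model. The symbols $E_X$ and $\|\cdot\|_r$, for $r<\infty$, refer to a fresh $X\sim N(0,I_d)$ with all estimates held fixed. Derivatives are measured in the operator norm of multilinear forms.

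We write $O'=(X',Y')$ for a fresh respondent. Since $P(A=1)\ge c$ in both models, the density of $X'$ is at most $C$ times that of $X$.

The first three lemmas are used for the upper bounds.

**Lemma 1.** *Let $\xi_1,\dots,\xi_K$ be independent vectors of dimension at most $d+1$, with mean $\vartheta$ and covariance at most $(C/n)I$. Let $\xi_0$ be fixed, with $|\xi_0-\vartheta|\le\delta n^{\eta/2}$. Suppose that $\|D^lf\|\le Mh^{1-l}$ on the segment from $\xi_0$ to $\vartheta$, for $1\le l\le K+1$. Then*
$$E\{\mathcal T_\xi f-f(\vartheta)\}^2\le CM^2/n.$$

**Proof:** By independence, the mean of (1) is the Taylor polynomial of $f$ at $\xi_0$, evaluated at $\vartheta$. The bias is therefore at most $Mh^{-K}|\xi_0-\vartheta|^{K+1}\le CM/n$.

The $l$th term of (1) is affine in each of $\xi_1,\dots,\xi_l$, and $E|\xi_i-\xi_0|^2\le Ch^2$. By the Efron–Stein inequality, its variance is at most
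$$l\,(C/n)\,M^2h^{2-2l}(Ch^2)^{l-1}\le C'M^2/n.$$
There are only $K$ random terms. $\square$

**Lemma 2.** *Suppose that $\hat F=F_0+\Delta+\nu$ on $\mathcal Y$. Suppose also that $E\{\nu(y)^21_{\mathcal E}\}\le C/n$ for all $y\in\mathcal Y$, where $P(\mathcal E)\to1$. Then*
$$|T(\hat F)-q|\le C\max_{\mathcal Y}|\Delta|+O_P(n^{-1/2}).$$

**Proof:** By A2 and monotonicity, $|F_0(y)-p|\ge2c|y-q|$ on $\mathcal Y$. Put $Z=\max_{\mathcal Y}(|\nu(y)|-c|y-q|)_+$. For $t\ge1$, Chebyshev's inequality gives
$$P(\mathcal E,\ Z>t/\sqrt n)\le C\sum_{i\ge0}(t+ci)^{-2}\le C'/t.$$
Hence $Z=O_P(n^{-1/2})$. At every grid point with $c|y-q|>Z+\max|\Delta|$, the difference $\hat F(y)-p$ has the sign of $y-q$. The result follows because the grid spacing is $n^{-1/2}$. $\square$

**Lemma 3.**

*(a) For $\mu'\in\mathcal U$, $0\le l\le K+1$ and unit vectors $v_1,\dots,v_l$, we have $\|D^lw(\cdot;\mu')[v_1,\dots,v_l]\|_4\le C$. Hence $\|\hat w\|_4\le C$.*

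*(b) On $\mathcal M_{PS}$, the $\hat\mu_l$ have mean $\mu=E(A\tilde X)$ and covariance at most $(C/n)I$. The set $\mathcal U$ contains a ball of radius $c$ about $\mu$, and $w(\cdot;\mu)=1/\pi$. Moreover, $\|\pi\hat w-1\|_1=O_P(\delta)$.*

*(c) On $\mathcal M$, the function $\hat r_y$ is either zero or an average of terms $g_y(\cdot,O_j)$ over the respondents in the residual block, where $E\{g_y(X,O')^4\mid\hat\beta\}\le C$. Hence $E\|\hat r_y\|_4^4\le C$.*

*(d) On $\mathcal M_{OR}$, condition on the pairs $(X_i,A_i)$ in the slope blocks. With probability tending to one, the $\hat\beta_l$ are then independent, with mean $\beta$ and covariance at most $(C/n)I$.*

**Proof:** (a) Each derivative of $\Lambda$ is the mean of a bounded function times a product of linear forms in $\tilde X$. Its norm is therefore bounded independently of $d$.

Let $L$ be the logistic density. For $|\gamma|\le2B$ and $|v|=1$, the Cauchy–Schwarz inequality and Gaussian exponential moments give
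$$D^2\Lambda(\gamma)[v,v]=E\{L(\gamma\cdot\tilde X)(v\cdot\tilde X)^2\}\ge\big[E\{(v\cdot\tilde X)^2/L(\gamma\cdot\tilde X)\}\big]^{-1}\ge c.$$
Repeated differentiation of $\nabla\Lambda(\gamma(\mu'))=\mu'$ now bounds the derivatives of $\gamma(\cdot)$. Each derivative of $w$ is $e^{-\gamma(\mu')\cdot\tilde x}$ times a fixed polynomial in linear forms of $\tilde x$ with bounded coefficient vectors. This proves (a).

(b) The covariance bound follows from $E(A\tilde X\tilde X^t)\preceq I$. If $\gamma$ is the true parameter, then $\mu=\nabla\Lambda(\gamma)$, so $w(\cdot;\mu)=1/\pi$. By strong convexity, the minimizer of $\Lambda(\gamma')-\gamma'\cdot\mu'$ on $|\gamma'|\le2B$ is within $C|\mu'-\mu|$ of $\gamma$. It is interior when $|\mu'-\mu|\le c$, and then $\mu'\in\mathcal U$. The last assertion follows from (a) and $\max_l|\hat\mu_l-\mu|=O_P(\delta)$.

(c) Let $\Psi(t)=\int_{-\infty}^t\psi$. Then
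$$g_y(x,O')=\mathcal T_{\hat\beta}\Big\{b\mapsto\Psi\Big(\frac{y-Y'-b\cdot(x-X')}h\Big)\Big\}.$$
The function $\Psi$ and its derivatives are bounded, and $|\hat\beta_l-\hat\beta_0|/h\le1$ unless the default is used. Thus $|g_y|$ is bounded by a constant times a finite sum of products of terms $|v\cdot(x-X')|$ with $|v|\le1$. These products have bounded fourth moments.

(d) The vector $A\tilde X$ is sub-Gaussian, with second moment matrix at least $I/B$. Since $d=o(n)$, its empirical second moment matrix in each block has error $o_P(1)$ in operator norm [23, Theorem 5.39 and Remark 5.40]. The claim follows from the usual formulas for the mean and covariance of least squares, because $u$ is independent of $(X,A)$. $\square$

**Proof of Theorem 1:** Given all blocks except the evaluation block, the mean of (2) is
$$F_0(y)+E_X\{(\pi\hat w-1)(r_y-\hat r_y)\}.\tag{6}$$
By Lemma 3(a) and (c), the difference between (2) and (6) has mean square at most $C/n$.

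*The propensity model.* With probability tending to one, $|\hat\mu_0-\mu|\le\delta n^{\eta/2}$ and the default for $\hat w$ is not used. On this event, (6) equals $F_0(y)+\mathcal T_{\hat\mu}f$, where
$$f(\mu')=E_X[\{\pi w(\cdot;\mu')-1\}(r_y-\hat r_y)].$$
We have $f(\mu)=0$, and the derivatives of $f$ are bounded by $C(1+\|\hat r_y\|_2)$. Apply Lemma 1 conditionally on $\hat\mu_0$ and $\hat r_y$, and then use Lemma 3(c). On the stated event, $\mathcal T_{\hat\mu}f$ has mean square at most $C/n$. Lemma 2 with $\Delta=0$ proves the first assertion.

*The regression model.* Put $G_h=G*\psi_h$. The Hölder condition, the vanishing moments of $\psi$ and the Lipschitz property of $G$ give
$$\|G_h-G\|_\infty\le Ch^\alpha,\qquad\|G_h^{(l)}\|_\infty\le Ch^{1-l}\quad(1\le l\le K+1).\tag{7}$$
Let $\mathcal E$ be the event that the conclusion of Lemma 3(d) holds, $|\hat\beta_0-\beta|\le\delta n^{\eta/2}$, the default for $\hat r_y$ is not used, and the residual block has at least $cn$ respondents. Then $P(\mathcal E)\to1$.

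Condition on $\hat w$, and write $\varphi=\pi\hat w-1$. Given also the slopes and the indicators in the residual block, $E_X(\varphi\hat r_y)$ is an average of independent terms. On $\mathcal E$ its variance is at most $C/n$, by Lemma 3(c). Its mean is $\mathcal T_{\hat\beta}f$, where
$$f(b)=E\big[\varphi(X)\,G_h\{y-b\cdot X+(b-\beta)\cdot X'\}\big].$$
By (7), $\|D^lf\|\le Ch^{1-l}$. Lemma 1 therefore allows us to replace $\mathcal T_{\hat\beta}f$ by $f(\beta)$. We obtain the decomposition in Lemma 2, with
$$\Delta(y)=E_X\big[\{\pi(X)\hat w(X)-1\}(G-G_h)(y-\beta\cdot X)\big].\tag{8}$$
Since $|\Delta|\le Ch^\alpha$, the bound for $\hat q_{DP}$ follows.

The estimator $\hat F_{REG}$ is (2) with $\hat w=0$. In that case (8) equals $(F_0*\psi_h-F_0)(y)$. Now $F_0$ is the convolution of $G$ with $N(0,|\beta|^2)$, and $|\beta|\ge1/B$. Its derivatives of each fixed order are bounded, so $|\Delta|\le Ch^{K+1}\le C/n$. Lemma 2 completes the proof. $\square$

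Both lower bounds come from the next lemma. It concerns a version of CLWE with a Gaussian secret.

Let $\tau>0$. Let $\zeta$ be a symmetric random element of $\mathbb T$, and write $\lambda_l=E\cos(l\zeta)$. Assume that $\lambda=\min(\lambda_1,\lambda_2)>0$. In the *phase problem* one observes $4n$ pairs $(X_i,\theta_i)$, with independent $X_i\sim N(0,I_d)$. Under the null hypothesis the $\theta_i$ are independent, uniform and independent of the $X_i$. Under the planted hypothesis,
$$\theta_i=v\cdot X_i+\zeta_i\pmod{2\pi},\qquad v\sim N(0,\tau^2I_d),$$
where $v$, the $X_i$ and the copies $\zeta_i$ of $\zeta$ are independent.

**Lemma 4.** *Put*
$$\omega=3\tau\sqrt n,\qquad a=\tfrac14\min(\lambda,\omega^{1-\alpha}),\qquad a'=\tfrac14\lambda,\qquad\varepsilon=aa'/\omega.$$
*Suppose that, along a sequence of sample sizes, $\omega\ge\log n$ and $\sqrt n\,\varepsilon\to\infty$. If an estimator has error $o_P(\varepsilon)$ on $\mathcal M$, then the phase problem has a test whose two error probabilities tend to zero. The test calls the estimator once and otherwise runs in polynomial time.*

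**Proof:** Let $z_p$ be the standard normal $p$-quantile, and set $y_0=z_p\sqrt{2+d/n}$.

*Step 1: creating responses without knowing the slope.* Let $\mathbf X$ be the matrix with rows $X_i$. Consider the auxiliary model
$$\beta\sim N(e_1,I_d/n),\qquad\mathbf Y\mid\mathbf X,\beta\sim N(\mathbf X\beta,I_{4n}),\tag{9}$$
where $e_1$ is the first coordinate vector and $\beta$ is independent of $\mathbf X$. In this model, $\beta$ given $(\mathbf X,\mathbf Y)$ is $N(b,\Sigma)$, with
$$\Sigma=(nI+\mathbf X^t\mathbf X)^{-1},\qquad b=\Sigma(ne_1+\mathbf X^t\mathbf Y).$$
With probability tending to one, $\|\mathbf X\|^2\le8n$ [23, Corollary 5.35], and hence $\Sigma\succeq I/(9n)$. If this fails, the test answers arbitrarily. Otherwise it draws
$$\mathbf Y\sim N(\mathbf Xe_1,\ I+\mathbf X\mathbf X^t/n),\qquad b'\sim N\big(b,\ \Sigma-I/(9n)\big),$$
and computes $\Theta_i=\theta_i+\omega b'\cdot X_i$ modulo $2\pi$.

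For the analysis, define $\beta=b'+v/\omega$. Under the null, take $v$ to be an independent $N(0,\tau^2I_d)$ vector. In both cases $v/\omega$ is $N(0,I/(9n))$ and is independent of $(\mathbf X,\mathbf Y,b')$. Thus, up to total variation $o(1)$, the triple $(\mathbf X,\beta,\mathbf Y)$ has law (9).

Under the planted hypothesis, $\Theta_i=\omega\beta\cdot X_i+\zeta_i$. Under the null, the $\Theta_i$ are independent uniform variables, independent of $(\mathbf X,\beta,\mathbf Y)$. In either case we may treat the triples $(X_i,Y_i,\Theta_i)$ as independent and identically distributed given $\beta$.

*Step 2: creating the errors and the indicators.* For $j=0,1$, let
$$W_j(y,\theta)=\tfrac12\{1+a\cos(\omega y-\theta)\}\{1+(2j-1)a'\sin(\theta-\omega y_0)\}.$$
This is a trigonometric polynomial of degree two in $\theta$. Obtain $\widetilde W_j$ by dividing its coefficient of $e^{il\theta}$ by $\lambda_{|l|}$. Then
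$$E\,\widetilde W_j(y,\theta+\zeta)=W_j(y,\theta).\tag{10}$$
The absolute values of the coefficients of $2W_j-1$ sum to at most $a+a'+aa'\le\lambda$. Hence $0\le\widetilde W_j\le1$.

Keep unit $i$ with label $A_i=j$ with probability $\widetilde W_j(Y_i,\Theta_i)/2$, and discard it with the remaining probability. Erase $Y_i$ when $A_i=0$. Pass the first $n$ kept units to the estimator.

Under the planted hypothesis, put $u=Y-\beta\cdot X$. By (10), the density of $(X,u,A)$ for a kept unit, at $(x,u,j)$, is proportional to
$$e^{-|x|^2/2}\,\phi(u)(1+a\cos\omega u)\,\{1+(2j-1)a'\sin\omega(\beta\cdot x-y_0)\}.$$
This is exactly the law $P_\beta$ in (4).

Under the null, averaging $\widetilde W_j$ over a uniform $\theta$ gives
$$\tfrac12\{1+(2j-1)\tfrac12aa'\sin\omega(y-y_0)\}.$$
The integral of (5) over $y$ differs from one by at most $e^{-\omega^2/2}$, uniformly in $x$. So the law of $(X,A,AY)$ for a kept unit is within $Ce^{-\omega^2/2}=o(1/n)$, in total variation, of its law under $P'_\beta$.

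Under both hypotheses a unit is kept with probability at least $1/2$. Thus at least $n$ units are kept with probability tending to one.

*Step 3: the two quantiles.* By (9),
$$\sigma^2:=1+|\beta|^2=2+d/n+O_P(n^{-1/2}).$$
In particular, $|\beta|\to1$ in probability. Let $\phi_\sigma$ be the density of $N(0,\sigma^2)$.

In the normal linear model, $u$ given $Y$ is normal with variance $|\beta|^2/\sigma^2$, which tends to $1/2$. Hence $|E(\cos\omega u\mid Y)|=o(1/n)$ uniformly. Under $P_\beta$, the density of $Y$ is therefore $\phi_\sigma(y)\{1+o(1/n)\}$, and
$$q(P_\beta)=y_0+O_P(n^{-1/2}).\tag{11}$$

Under $P'_\beta$, the density of $Y$ is $\phi_\sigma(y)\{1+\frac12aa'\sin\omega(y-y_0)\}\{1+o(1/n)\}$. Two integrations by parts give
$$\int_{-\infty}^{y_0}\phi_\sigma(y)\sin\omega(y-y_0)\,dy=-\phi_\sigma(y_0)/\omega+O(\omega^{-2}).$$
Thus $F_0(y_0)=p-\frac12\varepsilon\phi_\sigma(y_0)+o_P(\varepsilon)$. The density is at most one. With $c_p=\phi(z_p)/8$, it follows that
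$$q(P'_\beta)\ge y_0+2c_p\varepsilon\tag{12}$$
with probability tending to one.

*Step 4: membership in the models.* Both marginal densities are within a factor of two of $\phi_\sigma$, and both quantiles are bounded. So A2 holds for large $B$. This gives $P'_\beta\in\mathcal M_{PS}$, with $\gamma=0$.

Under $P_\beta$ we have $\pi\ge3/8$, $Eu^2\le5/4$ and a bounded error density. This suffices when $\alpha=1$. For $\alpha>1$, consider the oscillating part $G_1(t)=a\int_{-\infty}^t\phi(u)\cos(\omega u)\,du$. For $1\le l\le\ell+1$ it satisfies $\|G_1^{(l)}\|_\infty\le C\omega^{l-\alpha}$. Hence
$$|G_1^{(\ell)}(t)-G_1^{(\ell)}(t')|\le C\omega^{\ell-\alpha}\min(1,\omega|t-t'|)\le C|t-t'|^{\alpha-\ell},$$
with $C$ depending only on $\alpha$. So $P_\beta\in\mathcal M_{OR}$. Both memberships hold with probability tending to one over $\beta$.

The test chooses the null when the estimate exceeds $y_0+c_p\varepsilon$. By (11) and (12), both error probabilities tend to zero. $\square$

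**Proof of Theorem 2:** *Upper bound.* Condition on all blocks except the evaluation block. The maximum defining $S$ is over $\exp\{O(d\log n)\}$ functions. They have the common envelope $t_n(1+|\hat w|)$, whose $L^2$ norm is at most $Ct_n$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\max_{b,y}\big|(\mathbb P_n-E)[\{A\hat w(X)-1\}R_b(y-b\cdot X)]\big|=O_P(t_n\delta\sqrt{\log n})=o_P(s_n).\tag{13}$$

On $\mathcal M_{PS}$, each expectation in (13) is at most $t_n\|\pi\hat w-1\|_1=O_P(t_n\delta)$ in absolute value. Hence $\hat q_*=\hat q_{DP}$ with probability tending to one, and Theorem 1 applies.

On $\mathcal M_{OR}$, Theorem 1 covers the case $S>s_n$. For the other case, choose a nonrandom $b\in\mathcal B$ with $|b-\beta|\le n^{-1/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz property of $G$ give $\|\hat G_b-G\|_\infty=O_P(n^{-1/2})$. By (7), the truncation in $R_b$ is then inactive with probability tending to one, and
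$$\|R_b-(G-G_h)\|_\infty=O_P(n^{-1/2}).$$
Since $G-G_h$ is Lipschitz, (8) and (13) imply
$$\max_{\mathcal Y}|\Delta|\le S+o_P(s_n)+O_P(n^{-1/2}).$$
When $S\le s_n$, Lemma 2 bounds the error of $\hat q_{DP}$ by $O_P(s_n+n^{-1/2})$. Finally, $s_n=O(h^{\alpha+1}+n^{-1/2})$. Taking $\eta$ arbitrarily small gives the inequality for $e_{\rm all}$.

*Lower bound.* Take $\pi\equiv1/2$ and $Y=e_1\cdot X+u$, with $u\sim N(0,1)$ or $u\sim N(n^{-1/2},1)$. The two samples have Kullback–Leibler divergence $1/4$, and the quantiles differ by $n^{-1/2}$. Hence $e_{\rm all}\le1/2$ for every $\alpha$.

Now let $\alpha\ge2$. Suppose that some estimator has error $O_P(n^{-e})$, where $(1-\kappa)(\alpha+1)/2<e<1/2$. In Lemma 4 take $\tau=(\log n)/\sqrt d$ and $\lambda=\delta/20$. Let $\zeta$ have density $1+2\lambda\cos\zeta+2\lambda\cos2\zeta$ relative to the uniform law. Then
$$\varepsilon\asymp\delta^{\alpha+1}/\log^\alpha n\gg n^{-e},$$
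so the lemma gives a test with vanishing errors.

Let $L_v$ be the likelihood ratio of one pair given $v$. Under the null,
$$E(L_vL_{v'})=1+2\lambda^2\sum_{l=1}^2e^{-l^2|v-v'|^2/2}\le1+4\lambda^2e^{-|v-v'|^2/2}.$$
For independent secrets, $|v-v'|^2$ is distributed as $2\tau^2\chi^2_d$. It is at least $\log^2n$ except with probability at most $e^{-d/16}$. Since $16n\lambda^2=d/25$, the second moment of the likelihood ratio of all $4n$ pairs is at most
$$\exp\{(d/25)e^{-(\log^2n)/2}\}+\exp(d/25-d/16)\longrightarrow1.$$
The total variation distance between the two hypotheses therefore tends to zero. This contradicts the existence of the test. $\square$

The last lemma converts the spherical secret of CLWE into a Gaussian one.

**Lemma 5.** *There is an absolute constant $J$ with the following property. Let $d\ge3$, let $v_0$ be uniform on the sphere of radius $\rho$ in $\mathbb R^d$, and let $v_1\sim N(0,J\rho^2I/d)$ be independent of $v_0$. Then the law of $v_0+v_1$ is within $1/4$ in total variation of $N(0,(1+J)\rho^2I/d)$.*

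**Proof:** The normal law in the statement is that of $v_0'+v_1$, with $v_0'\sim N(0,\rho^2I/d)$ independent of $v_1$. Both sums are rotation invariant, so it suffices to compare their squared norms. After division by $J\rho^2/d$, these are distributed as
$$(\sqrt{d/J}+Z)^2+V\qquad\text{and}\qquad(\chi_d/\sqrt J+Z)^2+V,$$
where $Z\sim N(0,1)$, $V\sim\chi^2_{d-1}$ and $\chi_d$ are independent.

The density of $V$ is unimodal and bounded by $C/\sqrt d$. A shift by $t$ therefore changes its law by at most $C|t|/\sqrt d$ in total variation. The distance is at most
$$\frac C{\sqrt d}\Big(\frac{E|\chi_d^2-d|}J+\frac{2E|\chi_d-\sqrt d|}{\sqrt J}\Big)\le\frac{C'}J+\frac{C'}{\sqrt J}.$$
Take $J$ large. $\square$

**Proof of Theorem 3:** Theorem 1, with $\eta$ arbitrarily small, shows that $e_{\rm poly}$ is at least the stated value. We have also shown that $e_{\rm poly}\le e_{\rm all}\le1/2$. It remains to exclude a polynomial-time estimator with error $O_P(n^{-e})$ on $\mathcal M$, where
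$$(1-\kappa)\alpha/2<e<1/2.$$

Suppose that one exists. Fix an integer $m\ge1/\kappa$ so large that $(1-\kappa+1/m)\alpha/2<e$. Given a CLWE instance in dimension $k$, put $n=k^m$ and $d=\lceil n^\kappa\rceil\ge k$, and draw $4n$ pairs.

Append $d-k$ independent standard normal coordinates to each $z_i$. Apply one uniformly random orthogonal transformation to all the resulting vectors, and call them $X_i$. Under the planted hypothesis, $s\cdot z_i=v_0\cdot X_i$, where $v_0$ is uniform on the sphere of radius $\rho=6\sqrt k$ in $\mathbb R^d$. The $X_i$ are independent standard normal vectors given $s$ and the transformation, so they are independent of $v_0$.

Draw $v_1$ as in Lemma 5, and replace $\theta_i$ by $\theta_i+v_1\cdot X_i$. Under the null, this gives exactly the null law of the phase problem. Under the planted hypothesis, it gives a law within $1/4$ in total variation of the planted law of the phase problem with
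$$\tau^2=36(1+J)k/d,\qquad\lambda=\exp(-2).$$

For these values, $\omega\asymp\sqrt k/\delta$, which exceeds $\log n$ for large $k$, and
$$\varepsilon\asymp\omega^{-\alpha}\asymp n^{-(1-\kappa+1/m)\alpha/2}\gg n^{-e}\gg n^{-1/2}.$$
Lemma 4 now gives a CLWE test whose acceptance probabilities differ by at least $3/4-o(1)$. Its running time is polynomial in $n$, and hence in $k$. This contradicts A3.

Finally, (3) is equivalent to $(1-\kappa)\alpha<1<(1-\kappa)(\alpha+1)$. The first inequality gives $e_{\rm poly}<1/2$. The second gives $h^{\alpha+1}=o(n^{-1/2})$ for small $\eta$, so $\hat q_*$ is root-$n$ consistent on $\mathcal M$. The assertions for the separate models are in Theorem 1. $\square$
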